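# On the Tractability of Poisson Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The Poisson graphical model and its truncated, quadratic and sub-linear variants are standard undirected models for count data. Much is known about when their log-partition function is finite. We ask when it can be computed, and whether the choice of variant matters. For arbitrary non-positive edge weights, which form the entire parameter space of the Poisson model, we determine the exact threshold. It is the same for all four families, and involves only the degree bound $\Delta$ and the odds $z$ that an isolated node has a non-zero count. If $z<(\Delta-1)^{\Delta-1}/(\Delta-2)^\Delta$, then correlations decay exponentially, the Gibbs sampler on $p$ nodes mixes in $O(\log p)$ sweeps from any start, and the log-partition function has a deterministic polynomial-time approximation scheme. Above this value, approximation is intractable unless NP = RP. On graphs of degree three, the critical Poisson rate is therefore $\log 5$. For $\Delta\ge 8$, we prove decay and mixing up to the same threshold for every repulsive pairwise model with an empty state, whatever its base measure and interactions.

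## 1 Introduction

Markov random fields for counts are used for disease maps, sequencing reads and word frequencies. The basic example is the Poisson graphical model (PGM) of Besag [1], which is normalizable only when no edge weight is positive. To lift this restriction, Yang, Ravikumar, Allen and Liu [2] changed the domain, the base measure, or the sufficient statistic. This gave the truncated, quadratic and sub-linear models (TPGM, QPGM and SPGM). Later variants are surveyed in [3].

In [2], the log-partition function $A(\theta)$ is set aside as typically intractable. Graphs are estimated by node-wise regression, and data are simulated by Gibbs sampling. But comparing the families by likelihood requires $A(\theta)$, and trusting a simulation requires a mixing bound. When are these available? And do the three modifications, which change so much about when $A(\theta)$ is finite, also change when it is computable?

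For binary variables, such questions are well understood. The hard-core model weights each independent set $I$ of a graph by $z^{|I|}$. It has a phase transition on the $\Delta$-regular tree [4] at

$$z_c(\Delta)=\frac{(\Delta-1)^{\Delta-1}}{(\Delta-2)^{\Delta}}.$$

Weitz [5] gave an approximation scheme below this value, and hardness holds above it [6, 7]. Subsequent work treated other two-state models [8] and proved fast mixing [9, 10].

These arguments do not carry over directly to counts. Weitz's reduction from graphs to trees meets obstructions when there are more than two states [11]. The mixing theorem of [10] needs marginal probabilities bounded away from zero, which is impossible on an infinite domain. A multi-state hard-core model has been analyzed in detail, but on regular trees [12].

The closest earlier results come from a different line of work, on repulsive gases. A PGM is the vector of cell counts of a repulsive point process. For such processes, Michelen and Perkins [13, 14] obtain uniqueness and spatial mixing at rates below $e/C_\phi$, and [15] gives sampling algorithms in that range. There are also connective-constant [13] and spectral [16] criteria. For the PGM, $C_\phi=\max_s\sum_t(1-e^{\theta_{st}})$, so the bound that is uniform in the edge weights is $e/\Delta$. At $\Delta=3$ this is $0.906$, and even replacing $\Delta$ by $\Delta-1$ would give only $1.359$. We show that the true value is $\log5=1.609\ldots$

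Our contributions are as follows. We (1) reduce from the hard-core model to locate a hard region for each of the four families. Our main result (2) shows that the region is exact: below it, each family is tractable on every graph and for all non-positive edge weights. We then (3) show that for $\Delta\ge8$, no repulsive model with an empty state loses correlation decay or fast mixing before the hard-core model does. To our knowledge, no exact computational threshold was previously known for a graphical model with unbounded counts.

## 2 Poisson Graphical Models & Hardness

Let $G=(V,E)$ have $p$ nodes, and let $\mathbf W=\{0,1,2,\dots\}$. We consider distributions on $\mathbf W^p$ of the form

$$P(x)=\frac1Z\prod_{s\in V}w_s(x_s)\prod_{(s,t)\in E}\psi_{st}(x_s,x_t),\qquad A=\log Z. \tag{1}$$

Here $w_s\ge0$, $w_s(0)=1$, and $\psi_{st}(a,b)=\psi_{ts}(b,a)$ equals $1$ whenever $ab=0$. The four families of [2] have $\psi_{st}(a,b)=\exp\{\theta_{st}B(a)B(b)\}$, with the following ingredients.

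| Family | $B(a)$ | $w_s(a)$ |
|---|---|---|
| PGM | $a$ | $e^{\theta_sa}/a!$ |
| TPGM | $a$ | $\mathbb I(a\le R)\,e^{\theta_sa}/a!$ |
| QPGM | $a$ | $e^{\theta_sa+\theta_{ss}a^2}$, with $\theta_{ss}<0$ |
| SPGM | $B(a;R_0,R)$ | $e^{\theta_sB(a)}/a!$ |

The function $B(\cdot;R_0,R)$ vanishes at $0$ and has slope one up to $R_0$. Its slope then falls linearly to zero at $R$, and it is constant afterwards.

We call (1) *repulsive* if $0\le\psi_{st}\le1$. For the four families this means $\theta_{st}\le0$. The *activity* of node $s$ is

$$z_s=\sum_{a\ge1}w_s(a),$$

so that $X_s=0$ with probability $1/(1+z_s)$ when its neighbors are zero. For a PGM with rate $\lambda_s=e^{\theta_s}$, we have $z_s=e^{\lambda_s}-1$.

### 2.1 Positive Edge Weights

One might hope that small activities always make a model tractable. With unrestricted positive weights they do not.

**Proposition 1.** *Fix a TPGM or SPGM node weight $w$ with any positive activity. If edge weights of both signs are allowed, approximating $A(\theta)$ to within $1$ is NP-hard on graphs of maximum degree three with $w_s\equiv w$.*

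A threshold that is uniform in the edge weights thus needs a restriction on the positive ones. From here on we consider repulsive models.

### 2.2 Large Activities

Strongly negative weights force the non-zero counts onto an independent set, so hardness is inherited from the hard-core model.

**Theorem 1.** *Fix $\Delta\ge3$, one of the four families, and a node weight $w$ from that family with activity $z>z_c(\Delta)$. There are constants $\beta,c>0$ such that, unless NP = RP, no polynomial-time algorithm approximates $A(\theta)$ to within $cp$ on $\Delta$-regular graphs with $w_s\equiv w$ and $\theta_{st}\equiv-\beta$.*

The substantial question is whether weaker or unequal weights, which let neighbors respond to the sizes of the counts, can cause hardness sooner.

## 3 Tractability up to the Threshold

### 3.1 The Poisson Model and Its Variants

Put $z_c(k)=4$ for $k\le3$, so that $z_c$ is non-increasing. A *sweep* of the Gibbs sampler resamples each node once, in a fixed order, with probabilities proportional to $w_s(a)\prod_t\psi_{st}(a,x_t)$.

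**Theorem 2.** *Let $0<\gamma<1$. Consider a PGM, TPGM, QPGM or SPGM with arbitrary edge weights $\theta_{st}\le0$, in which $z_s\le\gamma z_c(\deg s)$ at every node.*

*(a) There are $C<\infty$ and $\kappa<1$, depending only on $\gamma$, with the following property. Suppose $s\notin U\subset V$, and $x_U,x'_U$ have positive probability and differ only at distance at least $\ell\ge2$ from $s$. Then for all $a$,*

$$P(X_s=a\mid x_U)\le \exp\{C\deg(s)\,\kappa^{\ell}\}\;P(X_s=a\mid x'_U).$$

*(b) If the degrees are at most $\Delta$, there is $c=c(\gamma,\Delta)>0$ such that the law $\nu_n$ after $n\ge1$ sweeps, from any initial state, satisfies*

$$\mathrm{KL}(\nu_n\|P)\le(1-c)^{n-1}p\log5.$$

*(c) For fixed $\gamma$ and degree bound $\Delta$, a deterministic algorithm computes $A(\theta)$ to within $\varepsilon$ in time polynomial in $p/\varepsilon$.*

The constants do not depend on the edge weights, or on $R$, $R_0$ or $\theta_{ss}$. The hypothesis is node-wise, so a hub constrains only its own activity. By Pinsker's inequality, (b) gives total variation error $\varepsilon$ after $O(\log(p/\varepsilon))$ sweeps.

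None of the three parts extends beyond $z_c(\Delta)$. If (a) did, letting $\theta_{st}\to-\infty$ on finite trees would contradict the phase transition in [4]. Part (c) is sharp by Theorem 1, unless NP = RP. So is (b), because a fast sampler can estimate each factor of $1/Z=\prod_sP(X_s=0\mid X_1=\dots=X_{s-1}=0)$.

### 3.2 Arbitrary Base Measures and Interactions

Could a more radical modification of the Poisson distribution move the threshold down? For degree bounds of at least eight, it cannot.

**Theorem 3.** *Let $\Delta\ge8$ and $0<\gamma<1$. Every repulsive model (1) with degrees at most $\Delta$ and activities at most $\gamma z_c(\Delta)$ satisfies (a) and (b). It also satisfies (c) if, for fixed constants $c_0$ and $r<1$,*

$$\sum_{a\ge k}w_s(a)\le c_0r^k\quad\text{for all } s\text{ and }k. \tag{2}$$

In (c), the entries of $w_s$ and $\psi_{st}$ are assumed available to any requested precision. Parts (a) and (b) allow heavy tails, zero inflation, hard constraints, and interactions that are not monotone and differ from edge to edge.

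### 3.3 A Contraction for Count-Valued Variables

Both theorems follow from one argument. Call a repulsive model *$\gamma$-subcritical* if every node has $z_s\le\gamma z_c(\deg s)$ and is assigned one of the following types.

- **Type I:** $z_s\le\gamma/2$.
- **Type II:** $\sum_{a\ge k}w_s(a)\le\gamma(4/5)^k(1+z_s)$ for all $k\ge1$. In addition, there is a non-decreasing $B_s$ with $B_s(0)=0$ and $B_s(a)\le aB_s(1)$, such that each $\psi_{ts}(b,\cdot)$ equals $e^{-hB_s(\cdot)}$ for some $h\ge0$.

**Proposition 2.** *The models of Theorem 2 are $\gamma'$-subcritical with all nodes of type II, where $\gamma'=\max\{4/5,\,5\gamma/(1+4\gamma)\}<1$. In particular they satisfy (2). The models of Theorem 3 are $\gamma$-subcritical with all nodes of type I.*

It therefore suffices to prove (a)–(c) for a $\gamma$-subcritical model $P$, assuming (2) for (c).

A *damping* multiplies $w_s$ by a function $g:\mathbf W\to[0,1]$ with $g(0)=1$, which must be non-increasing if $s$ has type II. A *submodel* is obtained by dampings and node deletions. Reweighting a law by a non-increasing function can only lower its upper tails, so submodels remain $\gamma$-subcritical. Conditional distributions are submodels.

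Writing $P-s$ for the model with $s$ deleted, we have

$$P(X_s=a)=P(X_s=0)\,w_s(a)\,y_s(a),\qquad y_s(a)=\mathbb E_{P-s}\prod_{t\sim s}\psi_{st}(a,X_t)\le1. \tag{3}$$

In particular, $P(X_s=0)\ge1/5$ and $P(X_s=a)\le w_s(a)$ in every submodel.

List the neighbors of $s$ as $t_1,t_2,\dots$. Let $P^{a,i}$ be $P-s$ with $w_{t_j}$ damped by $\psi_{st_j}(a,\cdot)$ for each $j<i$. Telescoping a ratio of partition functions, as in Gamarnik and Katz [17], gives

$$y_s(a)=\prod_i m_i(a),\qquad m_i(a)=\mathbb E_{P^{a,i}}\,\psi_{st_i}(a,X_{t_i})\in[1/5,1]. \tag{4}$$

Accordingly, define a *probe* to be a triple $(Q,t,\varphi)$, where $Q$ is a submodel containing $t$, and $\varphi=\psi_{st}(a,\cdot)$ for some deleted neighbor $s$ of $t$. Its *value* is $m=\mathbb E_Q\varphi(X_t)$. Let $w$, $z$ and $\mu$ be the weight, activity and marginal law of $t$ in $Q$. Applying (3) and (4) in $Q$ gives the recursion

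$$m=\frac{\sum_bw(b)y(b)\varphi(b)}{\sum_bw(b)y(b)},\qquad y(b)=\prod_im_i(b),\qquad y(0)=1. \tag{5}$$

The $m_i(b)$ are values of further probes, which we call the *children*. If $z=0$, then $m=1$ and nothing needs to be estimated. Otherwise, set

$$H(b)=\Big(1+\frac1{z\,y(b)}\Big)^{1/2},\qquad\text{so that}\qquad\sum_{b\ge1}\mu(b)H(b)^2=(1-\mu(0))+\mu(0)=1. \tag{6}$$

**Lemma 1.** *With $\kappa=\gamma^{1/4}$, every probe satisfies $\sum_i\sqrt{1-m_i(b)}\le\kappa H(b)$ for all $b\ge1$.*

**Lemma 2.** *Every probe satisfies $\sum_{b\ge1}\mu(b)\,\big|\varphi(b)/m-1\big|\,H(b)\le\sqrt{1-m}$.*

Together, the lemmas say that small relative errors, measured in units of $\sqrt{1-m}$, shrink by $\kappa$ at each step of (5). Lemma 1 is a form of the known hard-core contraction for the square-root potential [8]. The new ingredients are (6) and Lemma 2. Each count $b$ has its own children and may carry a large error, but (6) shows that such counts are rare enough to cost nothing in total.

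## 4 Numerical Values of the Threshold

The table lists the critical rate $e^{\theta_s}$. It equals $\log(1+z_c)$ for the PGM, and $\sqrt{1+2z_c}-1$ for the TPGM with $R=2$.

| $\Delta$ | 3 | 4 | 5 | 6 | 8 |
|---|---|---|---|---|---|
| TPGM, $R=1$ (equal to $z_c$) | 4 | 1.688 | 1.053 | 0.763 | 0.490 |
| TPGM, $R=2$ | 2 | 1.092 | 0.763 | 0.589 | 0.407 |
| **PGM** | **1.609** | **0.989** | **0.720** | **0.567** | **0.399** |
| Repulsive-gas bound $e/\Delta$ | 0.906 | 0.680 | 0.544 | 0.453 | 0.340 |

The first three rows express the same condition on the probability of a zero count. At degree three, every family is tractable when this probability exceeds $1/5$, and is hard in the worst case when it is below $1/5$.

# Appendix

## A Discussion

Changing the domain, base measure or sufficient statistic as in [2] changes which parameters are admissible. For negative dependencies, it leaves the worst-case computational boundary in place, once that boundary is expressed through the probability of zero.

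Three questions remain open here. First, we do not treat $z=z_c(\Delta)$. Second, for general repulsive models with $3\le\Delta\le7$, our proof covers only activities below $1/2$, although it reaches $z_c(\Delta)$ for the four families. Third, our threshold is a worst case over edge weights. Weak edges permit larger rates, as the bound $e/C_\phi$ shows, and we do not determine the exact threshold at a prescribed edge strength.

## B Proofs

### B.1 Proof of Proposition 1

Let $\Gamma$ have $n$ vertices and maximum degree three. Computing its independence number $\alpha$ is NP-hard [22]. Replace each vertex by two nodes joined with weight $\beta>0$. Distribute its original edges between the two nodes, at most two to each, and give those edges weight $-\beta'$.

Let $B_*=B(a_*)$ be the maximum of $B$ on the support of $w$, and take $\beta'B(1)^2\ge n\beta B_*^2$. If both ends of some negative edge are non-zero, the total pairwise term is at most $0$. Otherwise, the vertices whose two nodes are both non-zero form an independent set. Hence the maximum of the pairwise term is $\beta B_*^2\alpha$, and it is attained using only the values $0$ and $a_*$. It follows that

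$$2n\min\{0,\log w(a_*)\}\le A-\beta B_*^2\alpha\le2n\log(1+z).$$

When $\beta$ is a large enough multiple of $n$, an approximation of $A$ to within $1$ determines $\alpha$. ∎

### B.2 Proof of Theorem 1

Let $Z_0(G)=\sum_Iz^{|I|}$, summed over independent sets. We use the following result of Sly and Sun [6, Theorem 1, in the strong form stated after their Theorem 2]. For $z>z_c(\Delta)$ there is $c_1>0$ such that, unless NP = RP, $Z_0$ cannot be approximated within a factor $e^{c_1p}$ in polynomial time on $\Delta$-regular graphs.

Put $q=e^{-\beta B(1)^2}$. Group configurations by their support $S$, and let $e(S)$ count the edges inside $S$. Then

$$Z_0(G)\le Z\le\sum_{S\subset V}z^{|S|}q^{e(S)}\le\sum_{F\subset E}q^{|F|}Z_0(G-F).$$

Removing one endpoint of each edge of $F$ shows that $Z_0(G-F)\le(1+z)^{|F|}Z_0(G)$. Hence

$$0\le A-\log Z_0(G)\le p\Delta q(1+z)/2.$$

Choose $\beta$ so that the right side is at most $c_1p/2$, and take $c=c_1/2$. ∎

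### B.3 Proof of Proposition 2

In all four families, $B$ is concave and non-decreasing with $B(0)=0$. Thus $B(a)\le aB(1)$, and the interactions have the required form.

The weights are log-concave, except possibly for an SPGM with $\theta_s<0$. For a log-concave $w$ with $w(0)=1$, we have $w(k+a)\le w(k)w(a)$. The tail $T_k=\sum_{a\ge k}w(a)$ therefore satisfies $T_k\le(1+z)w(k)$, and so

$$T_{k+1}=T_k-w(k)\le \frac{z}{1+z}\,T_k.$$

Since $z\le4\gamma$, for $k\ge1$ we get

$$\frac{T_k}{1+z}\le\Big(\frac{4\gamma}{1+4\gamma}\Big)^k\le\frac{5\gamma}{1+4\gamma}\Big(\frac45\Big)^k.$$

In the exceptional case, $w$ is a non-increasing reweighting of $1/a!$. Its normalized tails are then at most $(1-1/e)^k\le(4/5)^{k+1}$. As $\gamma'\ge\gamma$, the first claim follows.

The second claim follows from $z_c(8)=7^7/6^8<1/2$. ∎

### B.4 Proof of Lemma 1

Let $d=\max\{\deg_G t,3\}-1$. Then $z\le\gamma z_c(d+1)$, and $t$ has at most $d$ neighbors in $Q$. Pad the list $m_i(b)$ with ones to length $d$, and let $u$ be the average of the numbers $1-m_i(b)$. By concavity,

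$$\Big(\sum_i\sqrt{1-m_i(b)}\Big)^2\le d^2u,\qquad y(b)\le(1-u)^d.$$

With $c=d^2/\kappa^2$, it suffices to show that $z(1-u)^d(cu-1)\le1$ when $cu>1$. The arithmetic-geometric mean inequality, applied to $cu-1$ and $d$ copies of $c(1-u)/d$, gives

$$(1-u)^d(cu-1)\le g(c):=\Big(\frac dc\Big)^d\Big(\frac{c-1}{d+1}\Big)^{d+1}.$$

Now $g(d^2)=1/z_c(d+1)$. For $c\ge d^2$, the derivative of $\log g$ with respect to $\log c$ is $1+(d+1)/(c-1)\le2$. Therefore $g(c)\le\kappa^{-4}/z_c(d+1)\le1/z$. ∎

### B.5 Proof of Lemma 2

Write $v=1-m$. If $v=0$, then $\varphi=1$ on the support of $\mu$ and the claim is trivial. Assume $v>0$.

*Type II.* Put $q=\varphi(1)$ and $u=1-q$. Then $q^b\le\varphi(b)\le q$ for $b\ge1$. By (3), $y$ is non-increasing, so $\mu(X\ge k)\le(4/5)^k$. Consequently

$$v\le1-\mathbb E_\mu q^X=u\sum_{k\ge1}q^{k-1}\mu(X\ge k)\le\frac{4u}{1+4u}\le\sqrt u.$$

Thus $1-\varphi(b)\ge v^2$ for every $b\ge1$, which gives $\mathbb E_\mu[\varphi(1-\varphi)]\ge v^2(m-\mu(0))$. Since $\varphi(0)-m=v$,

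$$\sum_{b\ge1}\mu(b)(\varphi(b)-m)^2=mv-\mathbb E_\mu[\varphi(1-\varphi)]-\mu(0)v^2\le mv-mv^2=m^2v.$$

The Cauchy–Schwarz inequality and (6) finish this case.

*Type I.* Here $z\le1/2$, so $v\le1/3$ and $H(b)\ge\sqrt3\ge2\sqrt v/m$. From $\varphi-m=\varphi v-(1-\varphi)m$ we obtain

$$\Big|\frac\varphi m-1\Big|H\le(1-\varphi)H+\varphi\frac vmH\le(1-\varphi)\Big(\frac1{2\sqrt v}+\frac{\sqrt v}2H^2\Big)+\varphi\frac{\sqrt v}2H^2.$$

Sum against $\mu$ over $b\ge1$. Since $\sum_b\mu(b)(1-\varphi(b))=v$, identity (6) shows that the right side sums to $\sqrt v$. ∎

### B.6 Proof of Part (a) of Theorems 2 and 3

Since $\operatorname{Var}_\mu\varphi\le m(1-m)$ and $m\ge1/5$, every probe satisfies

$$\sum_b\mu(b)(\varphi(b)/m-1)^2\le5(1-m). \tag{7}$$

Let $f_t$ be bounded functions with $f_t(0)=0$, and put $\sigma^2=\max_t\sum_aw_t(a)f_t(a)^2$. Replace each $w_t$ by $w_te^{\tau f_t}$, in $P$ and in all its submodels. Write $\partial$ for the derivative at $\tau=0$.

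**Lemma 3.** *Let $\ell\ge1$. If $f_t=0$ whenever $0<\operatorname{dist}(s,t)<\ell$, then for all $a$,*

$$|\partial\log y_s(a)|\le\frac{\sqrt5\,\sigma\deg(s)\,\kappa^{\ell-1}}{1-\kappa}.$$

*Proof.* Boundedness of the $f_t$ allows us to differentiate (5) term by term:

$$\partial\log m=\sum_{b\ge1}\mu(b)\Big(\frac{\varphi(b)}m-1\Big)\Big(f_t(b)+\sum_i\partial\log m_i(b)\Big).$$

By (7) and $\mu\le w_t$, the term containing $f_t$ is at most $\sqrt5\sigma\sqrt{1-m}$ in absolute value. If every child satisfies $|\partial\log m_i(b)|\le\epsilon\sqrt{1-m_i(b)}$, then Lemmas 1 and 2 bound the remaining term by $\kappa\epsilon\sqrt{1-m}$.

Induction on the number of nodes of $Q$ now gives, for every $j\ge0$,

$$|\partial\log m|\le\frac{\sqrt5\,\sigma\kappa^j}{1-\kappa}\sqrt{1-m}$$

whenever $f$ vanishes at all nodes of $Q$ at distance less than $j$ from $t$. Indeed, for $j=0$ we add the two terms. For $j\ge1$ the first term is absent, and the children satisfy the hypothesis with $j-1$. Applying this bound to (4) with $j=\ell-1$ proves the lemma. ∎

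Now take two dampings $w',w''$ of one subcritical model, agreeing at all nodes at distance less than $\ell$ from $s$. The interpolation $w^\tau=(1-\tau)w'+\tau w''$ is again a damping. For $0<\tau<1$, its logarithmic derivative is $f=(w''-w')/w^\tau$, taken to be zero where $w^\tau=0$.

We have $|f|\le1/\min(\tau,1-\tau)$ and $\sum_a|w''_t(a)-w'_t(a)|\le4$. Hence $\sigma^2\le4/\min(\tau,1-\tau)$, and $\int_0^1\sigma\,d\tau\le4\sqrt2$. Integrating Lemma 3 yields

$$|\log y'_s(a)-\log y''_s(a)|\le\frac{13\deg(s)\,\kappa^{\ell-1}}{1-\kappa}. \tag{8}$$

The two conditional laws in (a) are dampings of $P-U$ that agree at distance less than $\ell-1$ from $s$. Apply (8) with $\ell-1$ in place of $\ell$. Normalizing in (3) at most doubles the bound. ∎

### B.7 Proof of Part (b) of Theorems 2 and 3

We pass from influences to variances as in [9], and then to an entropy inequality of the kind used in [10, 18]. The use of tilted measures and of upper bounds on conditional marginals follows ideas in [19, 20]. The last step is a comparison with an erasure channel, in the spirit of [21]. All constants depend only on $\gamma$ and $\Delta$, and $P_s$ denotes the marginal law of $X_s$.

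*Step 1: variances.* For bounded $f_s$ and $F=\sum_sf_s(X_s)$, we claim that

$$\operatorname{Var}F\le C_1\sum_s\operatorname{Var}f_s(X_s). \tag{9}$$

On the direct sum of the mean-zero spaces $L^2_0(P_s)$, define $(\Psi f)_s=\mathbb E[F\mid X_s]$. This operator is bounded, self-adjoint and positive semidefinite, with $\langle f,\Psi f\rangle=\operatorname{Var}F$. Tilting by $f_t-f_t(0)$ in (3) gives

$$\mathbb E[F\mid X_s=a]-\mathbb E[F\mid X_s=0]=f_s(a)-f_s(0)+\partial\log y_s(a).$$

Lemma 3, with $\ell=1$ and $\sigma\le4\|f\|_\infty$, therefore gives $\|\Psi f\|_\infty\le C_1\|f\|_\infty$. For bounded $f$ with $\langle f,f\rangle=1$, Jensen's inequality for the spectral measure gives

$$\langle f,\Psi f\rangle^n\le\langle f,\Psi^nf\rangle\le p\,C_1^n\|f\|_\infty^2.$$

Taking $n$-th roots and letting $n\to\infty$ proves (9).

*Step 2: entropies.* For every law $\nu$ with $D=\mathrm{KL}(\nu\|P)<\infty$, we claim that

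$$\sum_s\mathrm{KL}(\nu_s\|P_s)\le C_2D. \tag{10}$$

Put $L=5^{\Delta+1}$. By (3) and (4), $w_s\le LP_s$. So every conditional law of $X_s$ given other coordinates is at most $LP_s$. With expectations under $P$, set

$$h_s=\nu_s/P_s,\qquad f_s=\min(h_s-1,1),\qquad J=\sum_s\mathbb E[(h_s-1)f_s]\ge\sum_s\mathbb Ef_s^2.$$

Since $|f_s|\le1$, tilting $P$ by $e^{\tau F}$ gives a $\gamma e^{4\tau}$-subcritical model whose marginals are at most $e^{2\tau}LP_s$. Fix $\tau_0>0$ with $\gamma e^{4\tau_0}<1$. Applying (9) to these tilts and integrating twice gives

$$\log\mathbb Ee^{\tau(F-\mathbb EF)}\le C_3\tau^2J\qquad(0\le\tau\le\tau_0).$$

Also $\mathbb E_\nu F-\mathbb EF=J$. The variational formula for relative entropy now gives $D\ge(\tau-C_3\tau^2)J$. Choosing $\tau$ small, we obtain $J\le C_4D$.

Next let $g_s=h_s$ where $h_s\ge2$, and $g_s=1$ elsewhere. Conditioning on one coordinate after another gives

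$$\mathbb E\prod_sg_s\le\prod_s\big(1+L\,\mathbb E(g_s-1)\big)\le e^{LJ}.$$

The variational formula then gives $\sum_s\mathbb E[h_s\log g_s]\le D+LJ$. Finally, we have the pointwise bound

$$h_s\log h_s-h_s+1\le(h_s-1)f_s+h_s\log g_s.$$

Hence the left side of (10) is at most $D+(L+1)J$, which proves the claim.

*Step 3: erasures.* Let $T$ contain each node independently with probability $\alpha$. Write $D_T=\mathrm{KL}(\nu_T\|P_T)$ and $k(\alpha)=\mathbb ED_T$. Use the chain rule, and apply (10) to the conditional models given $X_T$. This gives

$$(1-\alpha)k'(\alpha)=\mathbb E\sum_{s\notin T}(D_{T\cup\{s\}}-D_T)\le C_2\big(D-k(\alpha)\big).$$

Since $k(0)=0$, it follows that

$$k(\alpha)\le\big(1-(1-\alpha)^{C_2}\big)D. \tag{11}$$

*Step 4: one sweep.* Define $\eta$ by $1-(1-\eta)^\Delta=1/5$. Give each node $t$ its own $\Delta$ independent coins with heads probability $\eta$, and assign a different one to each neighbor of $t$.

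Every update returns $0$ with probability at least $1/5$. We may therefore implement the update at $t$ as follows. If any of its coins shows heads, return $0$ without reading the neighbors. Otherwise, sample from the residual conditional law.

Give each node $s$ one more independent coin, with heads probability $\eta^{\Delta-\deg s}$. Call $s$ *erased* if this coin and all coins assigned to $s$ show heads. These events are independent, each has probability $\eta^\Delta$, and the sweep never reads the initial value of an erased node.

Given the coins, the sweep is thus a Markov kernel applied to the non-erased coordinates. The sweep, averaged over the coins, preserves $P$. By joint convexity of relative entropy, data processing and (11), it multiplies the divergence from $P$ by at most $1-\eta^{\Delta C_2}$.

It remains to bound the divergence after the first sweep. Write $\nu_1(x)$ as a product of update probabilities. Every normalizer is at least one, and every edge factor involving an initial value is at most one. The remaining factors multiply to $ZP(x)$. Thus $\nu_1\le ZP\le5^pP$, and $\mathrm{KL}(\nu_1\|P)\le p\log5$. ∎

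### B.8 Proof of Part (c) of Theorems 2 and 3

By (2), $P(\max_sX_s>M)\le pc_0r^M$. Truncating all counts at a suitable $M=O(\log(p/\varepsilon))$ therefore changes $A$ by at most $\varepsilon/2$. Truncation is a damping, so we may work with the truncated model.

We have $Z=\prod_s\sum_aw_s(a)y_s(a)$, where $y_s$ is computed after deleting nodes $1,\dots,s-1$. By (4), it suffices to estimate polynomially many probe values to relative error $\varepsilon/(8p\Delta)$.

Expanding (5) to a uniform depth would take superpolynomial time, because $M$ grows. We instead spend less depth on large counts. A similar device is used for large degrees in [8].

Fix $\rho$ with $\max(\kappa,\sqrt r)<\rho<1$. We construct *level-$n$ estimates* $\hat m\in[0,1]$ satisfying

$$|\hat m/m-1|\le\rho^n\sqrt{1-m}. \tag{12}$$

Each is obtained from (5) by substituting estimates $\hat y(b)\in[0,1]$, with $\hat y(0)=1$. Writing $\delta(b)=\hat y(b)/y(b)-1$, we have the exact identity

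$$\frac{\hat m}m-1=\frac{\sum_{b\ge1}\mu(b)(\varphi(b)/m-1)\,\delta(b)}{1+\sum_{b\ge1}\mu(b)\delta(b)}. \tag{13}$$

The constants $K$ and $n_0$ are chosen below.

*Levels $n\le n_0$.* Delete all nodes at distance at least $\ell_0$ from $t$, and compute $\hat y$ by enumeration. Deletion has the same effect as damping by $\mathbb I(a=0)$, so (8) gives $\sup_b|\delta(b)|=O(\kappa^{\ell_0})$. By (7) and (13), a constant $\ell_0$ achieves (12) at level $n_0$, and hence at all lower levels. The enumeration costs $M^{O(1)}$ operations.

*Levels $n>n_0$.* For each $b\ge1$, let $\hat y(b)$ be the product of the children's estimates at level $n-j(b)$, where $j(b)=\max(1,b-K)$. For $b\le K$, the induction hypothesis and Lemma 1 give

$$|\delta(b)|\le(1+\rho^{n-1})^\Delta\rho^{n-1}\kappa H(b).$$

For every $b$ we also have $|\delta(b)|\le\Delta5^\Delta\rho^{n-j(b)}$, because all factors lie in $[0,1]$ and $y(b)\ge5^{-\Delta}$. Since $r<\rho^2$, condition (2) gives

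$$\sum_{b>K}\mu(b)\rho^{-2j(b)}=O(r^K).$$

In the numerator of (13), use Lemma 2 for $b\le K$, and Cauchy–Schwarz with (7) for $b>K$. The denominator is $1+O(\rho^n)$. For a constant $C$ independent of $K$ and $n$, and for $C\rho^n<1$, we obtain

$$\Big|\frac{\hat m}m-1\Big|\le\rho^n\sqrt{1-m}\cdot\frac{(1+\rho^{n-1})^\Delta\kappa/\rho+Cr^{K/2}}{1-C\rho^n}.$$

As $\kappa<\rho$, we can fix $K$ and then $n_0$ so that the last fraction is at most one for all $n>n_0$. This proves (12).

*Running time.* Let $N(n)$ bound the number of calls made by a level-$n$ estimate. Each level is used by at most $K+1$ values of $b$, so

$$N(n)\le1+\Delta M+\Delta(K+1)\sum_{n_0<j<n}N(j).$$

Hence $N(n)\le(1+\Delta M)(1+\Delta(K+1))^n$. This is polynomial in $p/\varepsilon$ at the required level $n=O(\log(p/\varepsilon))$.

Finally, each denominator in (5) is at least one, and the weights sum to at most five. Each step therefore amplifies rounding errors in the children by a bounded factor, and $O(\log(p/\varepsilon))$ bits of precision suffice. ∎
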